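\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tf}{\widetilde{T}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\ef}{\tilde{f}}
\newcommand{\eft}[1]{\hat{f}_{#1}}

\title{Elementary Proofs of the Risk Bounds for\\ CART Classifiers under a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gey's risk bounds for pruned classification trees are derived from the inequality $e^u\le 1+u+u^2$, $|u|\le1$, and a count of trees. One exponential moment bound handles both the pruning and the selection by test sample, and all constants are explicit. When the tree is grown and pruned on separate samples, Gey's theorem is obtained as stated. When a single sample is used, we show that the printed statement is false, for two independent reasons, and we prove it in corrected form.
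\end{abstract}

\noindent{\it Keywords}: Classification trees, Pruning, Margin, Oracle inequality, Hold-out.\\
{\it MSC 2020 classification}: 62H30, 62G05.

\section{Introduction}

The CART algorithm of Breiman, Friedman, Olshen and Stone \cite{BFOS} builds a classifier in three steps. It grows a large binary tree, prunes it with a penalty proportional to the number of leaves, and lets a test sample choose among the pruned trees. Gey \cite[Theorem 1]{Gey} justified the last two steps under a margin condition, by comparing the final classifier with the best penalized subtree. The theorem has two parts: growing and pruning use either independent samples (method M1) or the same sample (method M2).

The proof in \cite{Gey} combines a local Rademacher bound, Talagrand's inequality and the peeling lemma of Massart and N\'ed\'elec \cite{MN} into two general model selection theorems. It then imports a hold-out theorem of Blanchard and Massart \cite{BM}. Later bounds for globally optimized trees with data-dependent splits also rest on localized empirical processes; see Gey and Mary-Huard \cite{GM} and Xu {\it et al.} \cite{XGT}.

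The proof below needs none of these tools. It starts from a bound on the exponential moment of the empirical excess risk of one fixed classifier. Since the margin condition holds point by point, this bound is valid whatever the distributions of the covariates are. We may therefore condition until only finitely many trees of each size can be distinguished, and add up. The only results we quote are Sauer's lemma and the deterministic description of the pruning algorithm.

The ingredients have a long history. For a fixed countable family of classifiers, the argument is Barron's complexity regularization \cite{Bar}, in the exponential moment form found in Zhang \cite{Zha} and van Erven {\it et al.} \cite{EGMRW}. Blanchard {\it et al.} \cite{BSRM} obtained a linear penalty for dyadic trees, which form such a family, and the hold-out proof of \cite{BM} is already elementary. Our treatment of M1 belongs to this line of work. Trees are counted as in Gey and N\'ed\'elec \cite{GN}. For M2 we also use the ghost sample of Vapnik and Chervonenkis \cite{VC}, arranged in an array as in Audibert \cite{Aud}, Catoni \cite{Cat} and Steinke and Zakynthinou \cite{SZ}. Gr\"unwald {\it et al.} \cite{GSZ} get fast rates from such an array, under a general Bernstein condition, through a dedicated lemma. In the present setting the bound for one classifier applies unchanged given the array, so that M1, M2 and the final selection share one proof.

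Part (ii) of \cite[Theorem 1]{Gey}, which concerns M2, cannot be proved as printed. Its left-hand side is a loss computed at the learning points, which an independent test sample does not control. Its right-hand side omits a factor, the VC-dimension of the splits, that is present in \cite[Proposition 2]{Gey}. We give a counterexample for each point. With the factor restored, we prove the bound under both ways of matching the loss with the test sample. We also bound the printed left-hand side, at the cost of one further term.

\medskip
Sections \ref{sec:cart} and \ref{sec:method} set up the algorithm and the assumptions. Section \ref{sec:risk} states Theorem \ref{th}, the bounds for the separate steps, and the counterexamples. Section \ref{sec:ccl} contains brief remarks, and Section \ref{sec:proofs} all the proofs.

\section{Classification with CART}\label{sec:cart}

\subsection{Binary classification}

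Let $(X,Y)\in\X\times\{0,1\}$ have distribution $\PP$. Write $\eta(x)=\PP(Y=1\mid X=x)$, and let $f^*=\one_{\eta\ge1/2}$ be the Bayes classifier. For a measurable $f:\X\to\{0,1\}$, put
\begin{equation}\label{g}
g_f(x)=\E\left[\one_{f(X)\ne Y}-\one_{f^*(X)\ne Y}\mid X=x\right]
=|2\eta(x)-1|\,\one_{f(x)\ne f^*(x)}.
\end{equation}
The loss of $f$ is $l(f)=\E[g_f(X)]$, written $l(f^*,f)$ in \cite{Gey}. The data are independent copies of $(X,Y)$, forming a learning sample $\Ll$ of size $n_l$ and a test sample $\T$ of size $n_t$. The proportion of errors of $f$ on a sample of size $n$ is denoted by $\PP_n(f)$.

\subsection{CART classifiers}

Fix a class $\Sp$ of measurable subsets of $\X$, the splits. Each internal node of a finite binary tree $T$ carries a split, and sends $x$ left or right according to whether $x$ belongs to it. The set $\Tf$ of leaves thus partitions $\X$. We write $\F_T$ for the set of classifiers obtained by labelling each leaf with $0$ or $1$. The notation $T\preceq T'$ means that $T$ is a pruned subtree of $T'$, obtained by turning some nodes into leaves.

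\subsection{The CART algorithm}

A growing rule first produces a tree $\Tm$. Our upper bounds hold for every measurable growing rule and every fixed way of breaking ties. Given a pruning sample of size $n$, let $\eft{T}$ minimize $\PP_n$ over $\F_T$. For $\alpha\ge0$, let $T_\alpha$ be the smallest minimizer of
\begin{equation}\label{crit}
\PP_n(\eft{T})+\alpha\,\frac{|\Tf|}{n},\qquad T\preceq\Tm .
\end{equation}
The pruning algorithm returns trees $T_1\succ\dots\succ T_K$. The final classifier is $\ef=\eft{T_{\hat k}}$, where $\hat k$ minimizes the test error $\PP_{n_t}(\eft{T_k})$.

\subsection{Properties of the pruned subtrees sequence}

By \cite[Sections 3.3 and 10.2]{BFOS}, each $T_\alpha$ exists and
\begin{equation}\label{path}
\{T_1,\dots,T_K\}=\{T_\alpha:\alpha\ge0\}.
\end{equation}
The reader may take \eqref{path} as the definition of the sequence. Since $T_k$ is a smallest minimizer, its proper subtree $T_{k+1}$ makes strictly more errors on the pruning sample. Hence $K\le n+1$.

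\section{Methods, Notations and Assumptions}\label{sec:method}

\subsection{Methods and notations}

\begin{description}
\item[M1:] $\Ll$ consists of two samples $\Ll_1,\Ll_2$ of sizes $n_1,n_2\ge1$. The first is used for growing and the second for pruning. Here $n=n_2$, so $K\le n_l$.
\item[M2:] All of $\Ll$ is used for both steps, and $n=n_l$.
\end{description}
With M2, the covariates $X_1,\dots,X_{n_l}$ of $\Ll$ are called the grid, and the loss on the grid is
\[
\lambda(f)=\frac1{n_l}\sum_{i=1}^{n_l}g_f(X_i).
\]
We then assume that $\Sp$ has VC-dimension $V$, with $1\le V\le n_l$. Sauer's lemma \cite{Sau} implies that $\Sp$ has at most $(em/V)^V$ traces on any $m\ge V$ points. The cost of one leaf will be
\begin{equation}\label{H}
H=3\quad\text{for M1},\qquad H=V\left(6+\log\frac{n_l}{V}\right)\quad\text{for M2}.
\end{equation}

One statement concerns a test sample {\it drawn on the grid}. This means that, given $\Ll$, its pairs are independent, each made of a uniformly chosen $X_i$ and a fresh label of mean $\eta(X_i)$. Unless this is specified, $\T$ has distribution $\PP^{\otimes n_t}$ and is independent of $\Ll$.

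\subsection{Margin assumption}

Assumption {\bf MA(1)} of \cite{Gey} asks that, for some $h\in(0,1)$ and all classifiers $f$,
\[
l(f)\ge h\,\PP\big(f(X)\ne f^*(X)\big)\ \text{ (M1)},\qquad
\lambda(f)\ge \frac h{n_l}\sum_{i=1}^{n_l}\one_{f(X_i)\ne f^*(X_i)}\ \text{ a.s. (M2)}.
\]
Take the classifier that differs from $f^*$ exactly on $\{|2\eta-1|<h\}$. Either inequality forces this set to have probability zero. So, for a suitable version of $\eta$, {\bf MA(1)} amounts to
\begin{equation}\label{MA}
|2\eta(x)-1|\ge h\qquad\text{for all }x\in\X .
\end{equation}
This is assumed from now on.

\section{Risk Bounds}\label{sec:risk}

We state the bound for the whole algorithm first, and then those for its separate steps.

\begin{theorem}\label{th}
Assume {\bf MA(1)}.

\smallskip\noindent
$(i)$ If $\ef$ is constructed via M1, then
\[
\E\big[l(\ef)\mid\Ll_1\big]\le
\inf_{T\preceq\Tm}\left\{6\inf_{f\in\F_T}l(f)+48\,\frac{|\Tf|}{hn_2}\right\}
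+8\,\frac{\log n_l}{hn_t}.
\]
$(ii)$ If $\ef$ is constructed via M2, let $H=V(6+\log(n_l/V))$, $\delta\in(0,1)$ and
\[
B_\delta=\inf_{T\preceq\Tm}\left\{8\inf_{f\in\F_T}\lambda(f)+22\,\frac{H|\Tf|}{hn_l}\right\}
+22\,\frac{\log(1/\delta)}{hn_l}+8\,\frac{\log K}{hn_t}.
\]
On a set $\Omega_\delta$ of learning samples of probability at least $1-\delta$,
\begin{align}
\E\big[l(\ef)\mid\Ll\big]&\le B_\delta,\label{iia}\\
\E\big[\lambda(\ef)\mid\Ll\big]&\le B_\delta\qquad\text{if $\T$ is drawn on the grid},\label{iib}\\
\E\big[\lambda(\ef)\mid\Ll\big]&\le 9B_\delta+\frac{32}{hn_l}\Big(H\,\E\big[|\Tf_{\hat k}|\mid\Ll\big]+\log(1/\delta)\Big).\label{iic}
\end{align}
\end{theorem}

\paragraph{Comparison with the original statement}
Part $(i)$ is \cite[Theorem 1(i)]{Gey} with $C=48$, $C_1=0$ and $C_2=8$. Part (ii) of that theorem asserts that, with probability at least $1-\delta$ and with absolute constants,
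\begin{multline}\label{printed}
\E\big[\lambda(\ef)\mid\Ll\big]\le
C'\inf_{T\preceq\Tm}\left\{\inf_{f\in\F_T}\lambda(f)+\log\Big(\frac{n_l}V\Big)\frac{|\Tf|}{hn_l}\right\}\\
+\frac{C_1'+C_1''\log(1/\delta)}{hn_l}+C_2\frac{\log K}{hn_t}.
\end{multline}
Theorem \ref{th} departs from \eqref{printed} in two respects, and Proposition \ref{cex} below shows that both changes are needed.

\paragraph{Role of the VC-dimension}
Our $H$ has the same order as the coefficient $2+\frac V2(1+\log(n_l/V))$ of \cite[Proposition 2]{Gey}, from which \eqref{printed} was derived. If the constants may depend on $V$, then \eqref{iia} and \eqref{iib} hold with exactly the right-hand side of \eqref{printed}: take $C'=220V$, $C_1'=2V$, $C_1''=22$ and $C_2=8$. Indeed $H\le10V\log(n_l/V)$ when $n_l\ge2V$, and otherwise that right-hand side exceeds $1$.

\paragraph{Choice of the loss}
A test sample controls the loss under its own distribution. One can keep the independent test sample and bound $l$, as in \eqref{iia}, or keep $\lambda$ and test on the grid, as in \eqref{iib}. Keeping both requires a further term, as in \eqref{iic}. By \eqref{compare} below, $\lambda$ can also be replaced by $l$ on the right of \eqref{iia}, with larger absolute constants.

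\subsection{Validation of the pruning algorithm}

The next two bounds involve a bounded function $R$ of $\Ll$ with $\E[e^R]\le1$. Such a variable satisfies $\E[R]\le0$ by Jensen's inequality, and $R\le\log(1/\delta)$ with probability at least $1-\delta$ by Markov's inequality. Each bound therefore holds both in mean and in probability.

\begin{proposition}[M1]\label{pM1}
There is an $R$ with $\E[e^R\mid\Ll_1]\le1$ such that, for all $\alpha\ge6/h$,
\[
l(\eft{T_\alpha})\le\inf_{T\preceq\Tm}\left\{3\inf_{f\in\F_T}l(f)+4\alpha\frac{|\Tf|}{n_2}\right\}+\frac{8R}{hn_2}.
\]
\end{proposition}

\begin{proposition}[M2]\label{pM2}
There is an $R$ with $\E[e^R]\le1$ such that, for all $\alpha\ge2H/h$,
\[
\max\left\{\lambda(\eft{T_\alpha}),\ \tfrac34\,l(\eft{T_\alpha})\right\}
\le\inf_{T\preceq\Tm}\left\{3\inf_{f\in\F_T}\lambda(f)+4\alpha\frac{|\Tf|}{n_l}\right\}+\frac{8R}{hn_l}.
\]
Moreover, for all $T\preceq\Tm$ and $f\in\F_T$,
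\begin{equation}\label{compare}
\lambda(f)\le9\,l(f)+32\,\frac{H|\Tf|+R}{hn_l}.
\end{equation}
\end{proposition}

\subsection{Final selection}

\begin{proposition}\label{pFS}
Let $\mu=l$, or $\mu=\lambda$ if $\T$ is drawn on the grid. Then
\[
\E\big[\mu(\ef)\mid\Ll\big]\le2\min_{1\le k\le K}\mu(\eft{T_k})+8\,\frac{\log K}{hn_t}.
\]
\end{proposition}

\subsection{Necessity of the corrections}

The following examples play no part in the proof of Theorem \ref{th}.

\begin{proposition}\label{cex}
Use M2 with $n_l=n_t=n$. Let $\X\subset\mathbb{R}$, and let $\Sp$ consist of the subsets with at most $V$ points. Grow $\Tm$ by the usual Gini criterion until its leaves are pure, breaking ties in favour of the leftmost grid points. Each of the following occurs for distributions satisfying {\bf MA(1)} with $h=1/2$.

\smallskip\noindent
$(a)$ $V=1$ and $f^*=0$, and for large $n$, with probability at least $1/3$, we have $K=2$ and $\E[\lambda(\ef)\mid\Ll]\ge1/300$.

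\smallskip\noindent
$(b)$ $n=10V\to\infty$ and, with probability tending to one, $K\le3$, some subtree with two leaves has $\lambda(\eft{T})=o(1)$, and both $l(\eft{T_k})$ and $\lambda(\eft{T_k})$ are at least $1/10-o(1)$ for every $k$.
\end{proposition}

Take $\delta=1/4$. In case $(a)$ the root alone makes the right-hand side of \eqref{printed} of order $(\log n)/n$. So \eqref{printed} fails even if its constants may depend on $V$ and $h$. In case $(b)$ that right-hand side tends to zero, and still does if $\log(n_l/V)$ is replaced by any quantity that is $o(V)$. So the factor $V$ is needed for either loss, however the test sample is drawn.

\section{Concluding Remarks}\label{sec:ccl}

The proof gives a direct reason for the linear penalty. Under the margin condition, a family of $M$ classifiers costs a multiple of $(\log M)/(hn)$, and the logarithm of the number of trees is linear in the number of leaves. The two methods differ only in whether the splits have to be counted. The algorithm need not know $h$, because the tree for $\alpha=2H/h$ is always among those offered to the test sample. As in \cite{Gey}, nothing is claimed about how well the subtrees of $\Tm$ approximate $f^*$.

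\section{Proofs}\label{sec:proofs}

\subsection{Exponential bound for tree-structured classifiers}

For a sample of size $n$ and a loss $\mu$, write
\[
D(f)=\PP_n(f)-\PP_n(f^*),\qquad
\Delta_\mu(f)=\frac{hn}4\max\big\{\mu(f)-2D(f),\ 2D(f)-3\mu(f)\big\}.
\]

\begin{lemma}\label{one}
Let $(X_i,Y_i)_{i\le n}$ be independent pairs with $\E[Y_i\mid X_i]=\eta(X_i)$, the $X_i$ having arbitrary distributions. If $f$ is a fixed classifier and $\mu(f)=\E[D(f)]$, then $\E[e^{\Delta_\mu(f)}]\le2$.
\end{lemma}

\begin{proof}
Let $Z_i=\one_{f(X_i)\ne Y_i}-\one_{f^*(X_i)\ne Y_i}$. Then $Z_i^2=\one_{f(X_i)\ne f^*(X_i)}$, so $h\,\E[Z_i^2]\le\E[Z_i]$ by \eqref{g} and \eqref{MA}. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E\big[e^{\pm hZ_i/2}\big]\le1+\tfrac h4(1\pm2)\,\E[Z_i]\le\exp\big(\tfrac h4(1\pm2)\,\E[Z_i]\big).
\]
Taking the product over $i$ shows that $e^{hn(\mu(f)-2D(f))/4}$ and $e^{hn(2D(f)-3\mu(f))/4}$ each have mean at most $1$.
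\end{proof}

In the next lemma $D$ refers to the pruning sample. With M1 we work conditionally on $\Ll_1$ and consider the loss $\mu=l$. With M2 we consider the two losses $\mu=\lambda$ and $\mu=\rho$, where $\rho=(\lambda+3l)/4$.

\begin{lemma}\label{all}
There is a bounded function $R$ of $\Ll$, with $\E[e^R]\le1$, such that for these losses, all $T\preceq\Tm$ and all $f\in\F_T$,
\begin{equation}\label{sandwich}
\mu(f)-\varepsilon(T)\le2D(f)\le3\mu(f)+\varepsilon(T),
\qquad\text{where }\ \varepsilon(T)=\frac{4(H|\Tf|+R)}{hn}.
\end{equation}
\end{lemma}

\begin{proof}
The inequalities \eqref{sandwich} say that $R$ is at least
\[
R_\mu=\max_{T\preceq\Tm}\ \max_{f\in\F_T}\big\{\Delta_\mu(f)-H|\Tf|\big\}.
\]
It suffices to prove $\E[e^{R_\mu}]\le1/2$ for each loss, and to take $R=R_l$ with M1 and $R=\max(R_\lambda,R_\rho)$ with M2.

A binary tree with $k$ leaves has at most $4^{k-1}$ possible shapes: list its $2k-1$ nodes in preorder and record which are leaves, the last always being one. There are $2^k$ labellings. Suppose that, after some conditioning, Lemma \ref{one} applies with mean $\mu$, and that at each node the split may be taken from a fixed list of at most $s$ sets without changing $\Delta_\mu$. Suppose also that $16s\le e^H$. Bounding the maximum by a sum, we get, conditionally and hence unconditionally,
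\begin{equation}\label{sum}
\E[e^{R_\mu}]\le2\sum_{k\ge1}4^{k-1}\,2^k\,s^{k-1}\,(16s)^{-k}=\frac1{2s}\le\frac12 .
\end{equation}
It remains to choose the conditioning.

\smallskip\noindent
{\it M1, loss $l$.} Given $\Ll_1$, the split at each node is fixed. Take $s=1$, and note that $16\le e^3$.

\smallskip\noindent
{\it M2, loss $\lambda$.} Given the grid, $D(f)$ has mean $\lambda(f)$, and only the traces of the splits on the grid matter. By Sauer's lemma we may take $s=(4en/V)^V$, a value that allows for as many as $4n$ points. Then $e^H=(e^5/4)^Vs\ge16s$.

\smallskip\noindent
{\it M2, loss $\rho$.} Generate $\Ll$ as follows. Draw an $n\times4$ array $(U_{ij})$ of independent copies of $X$. Independently in each row $i$, choose a position uniformly, call its entry $X_i$, and draw a label $Y_i$ of mean $\eta(X_i)$. Given the array, the pairs $(X_i,Y_i)$ satisfy the hypotheses of Lemma \ref{one}, and $D(f)$ has mean
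\[
\nu(f)=\frac1{4n}\sum_{i,j}g_f(U_{ij}).
\]
Only the traces of the splits on the array matter, so \eqref{sum} holds for $R_\nu$ with the same $s$. The $3n$ entries that were not chosen are copies of $X$ independent of $\Ll$. Hence $\E[\nu(f)\mid\Ll]=\rho(f)$ for every $f$ determined by $\Ll$. A maximum of expectations is at most the expectation of the maximum, so $R_\rho\le\E[R_\nu\mid\Ll]$. By Jensen's inequality, $\E[e^{R_\rho}]\le\E[e^{R_\nu}]\le1/2$.
\end{proof}

\subsection{Proof of Propositions \ref{pM1} and \ref{pM2}}

Since $\alpha\ge2H/h$, every subtree satisfies $\varepsilon(T)\le2\alpha|\Tf|/n+4R/(hn)$. Let $\mu,\mu'$ be losses covered by Lemma \ref{all}, let $T\preceq\Tm$ and let $f\in\F_T$. Using in turn the left half of \eqref{sandwich}, the minimality of $T_\alpha$ in \eqref{crit}, and the right half of \eqref{sandwich}, we get
\begin{align*}
\mu(\eft{T_\alpha})
&\le2D(\eft{T_\alpha})+2\alpha\frac{|\Tf_\alpha|}n+\frac{4R}{hn}\\
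&\le2D(f)+2\alpha\frac{|\Tf|}n+\frac{4R}{hn}
\ \le\ 3\mu'(f)+4\alpha\frac{|\Tf|}n+\frac{8R}{hn}.
\end{align*}
With M1 take $\mu=\mu'=l$. With M2 take $\mu'=\lambda$ and $\mu\in\{\lambda,\rho\}$, and note that $\rho\ge\frac34l$. Finally, \eqref{sandwich} gives $\lambda(f)\le3\rho(f)+2\varepsilon(T)$, which rearranges to \eqref{compare}. \qed

\subsection{Proof of Proposition \ref{pFS}}

There is nothing to prove if $K=1$. Otherwise, work conditionally on $\Ll$, and let $D$ and $\Delta_\mu$ refer to the test sample. By Lemma \ref{one}, the variable $W=\max_k\Delta_\mu(\eft{T_k})$ satisfies $\E[e^W]\le2K$. Hence $\E[W]\le\log(2K)\le2\log K$. For every $k$,
\[
\mu(\ef)\le2D(\ef)+\frac{4W}{hn_t}\le2D(\eft{T_k})+\frac{4W}{hn_t}.
\]
Take expectations, using $\E[D(\eft{T_k})]=\mu(\eft{T_k})$. \qed

\subsection{Proof of Theorem \ref{th}}

Take $\alpha=2H/h$. By \eqref{path}, $T_\alpha$ is one of the $T_k$, so Proposition \ref{pFS} gives
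\[
\E\big[\mu(\ef)\mid\Ll\big]\le2\mu(\eft{T_\alpha})+8\,\frac{\log K}{hn_t}.
\]
For $(i)$, insert Proposition \ref{pM1}, use $K\le n_l$, and average over $\Ll_2$, recalling that $\E[R\mid\Ll_1]\le0$. For $(ii)$, let $\Omega_\delta=\{R\le\log(1/\delta)\}$. Inserting Proposition \ref{pM2} gives \eqref{iia} and \eqref{iib}, since $2\cdot\frac43\cdot3=8$ and $2\cdot\frac43\cdot8<22$. For \eqref{iic}, apply \eqref{compare} to $\ef$, average over $\T$ and use \eqref{iia}. \qed

\subsection{Proof of Proposition \ref{cex}}

We first identify $\Tm$. Suppose that the grid points are distinct and that $m$ of them are positive (have label $1$), where $n-m>\max(m,V)$. Consider a node with $a$ positive points, $1\le a\le m$, and $b=n-m$ negative points. Its weighted Gini impurity is, up to a fixed factor, $ab/(a+b)$. Splitting off $u$ positive and $v$ negative points, with $1\le r=u+v\le V$, lowers the total impurity by
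\[
\frac{(ub-va)^2}{(a+b)\,r\,(a+b-r)}\le\frac{b^2\,r}{(a+b)(a+b-r)},
\]
with equality only if $v=0$. The right-hand side increases with $r$. So if $a>V$ the best split removes $V$ positive points. If $a\le V$ it removes all of them, this being the only way to get two pure children. Thus $\Tm$ removes the positive points from left to right, $V$ at a time. Its subtree with $j+1$ leaves predicts $1$ on the set $A_j$ of the first $\min(jV,m)$ of them and $0$ elsewhere. Multiplied by $n$, criterion \eqref{crit} equals
\begin{equation}\label{comb}
(m-jV)_++\alpha(j+1).
\end{equation}

\smallskip\noindent
$(a)$ Let $X$ be uniform on $\{1,\dots,n^2\}$, with $\eta=1/4$ everywhere and $V=1$. The grid points are distinct with probability at least $1/2$, and $m/n\to1/4$ in probability. So for large $n$, with probability at least $1/3$, they are distinct and $n/5\le m\le n/3$. Fix such an $\Ll$. Then \eqref{comb} is affine in $j\in\{0,\dots,m\}$, so $K=2$ and the candidates are $0$ and $\one_{A_m}$. The second has $\lambda(\one_{A_m})=m/(2n)\ge1/10$. It has strictly smaller test error whenever exactly one test point falls in $A_m$ and that point has label $1$. This happens with probability
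\[
\frac14\cdot\frac mn\Big(1-\frac m{n^2}\Big)^{n-1}\ge\frac14\cdot\frac15\cdot\frac23=\frac1{30}.
\]
Hence $\E[\lambda(\ef)\mid\Ll]\ge1/300$.

\smallskip\noindent
$(b)$ Let $X$ be uniform on $[0,1]$, with $\eta=1$ on $J=[0,1/10]$ and $\eta=1/4$ elsewhere, so that $f^*=\one_J$. Let $n=10V$. With probability tending to one, $J$ contains $V+o(n)$ grid points, all positive, and $m=13n/40+o(n)$, so that $3V<m<4V$. Then $\lambda(\one_{A_1})=o(1)$. But \eqref{comb} is affine on $\{0,1,2,3\}$, so only $j=0,3,4$ can be smallest minimizers. For $j=0$ the loss $\lambda$ is $1/10+o(1)$. The sets $A_3$ and $A_4$ contain at least $2V-o(n)$ grid points outside $J$, each contributing $1/(2n)$, so their loss $\lambda$ is at least $1/10-o(1)$. Finally, every candidate vanishes outside a finite set, and so has $l=1/10$. \qed

\end{document}
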